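# A short proof of linear convergence under an error bound for descent sequences in weakly convex optimization, including bundle steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Atenas, Sagastizábal, Silva and Solodov proved linear convergence for a general pattern of descent sequences. Their objective is closed, weakly convex and bounded below, satisfies the subdifferential error bound, and has properly separated isocost surfaces. We give a short proof of their theorem, with the same hypotheses and the same contraction factor. One chain of inequalities both identifies the limiting value and yields the rate. For stepsizes bounded above and away from zero, their theorem on model-based methods, which covers the serious steps of bundle methods, follows by comparing each step with an exact proximal point. Approximate subdifferentials, the Brøndsted–Rockafellar theorem and convexity of the models are not needed. We depart from the statements in their preprint in two places, each justified by a counterexample: the stepsizes must be bounded above, and the value given for one multiplicative constant can fail in a borderline case.

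**Key words:** weak convexity, error bound, descent sequences, bundle methods, proximal point, linear convergence.

**AMS subject classifications:** 90C30, 90C26, 49J52, 65K05

## 1 Introduction

The subject of this note is the speed of descent methods for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed, bounded below and weakly convex. For a sequence $\{x_k\}\subseteq\operatorname{dom}f$, write

$$\Delta_k:=f(x_{k-1})-f(x_k).$$

The algorithmic pattern of Atenas, Sagastizábal, Silva and Solodov [1] attaches to the iterates auxiliary points $z_k$ and numbers $\varepsilon_k\ge0$. For some $a,b>0$, it requires that

$$a\big(\|x_k-x_{k-1}\|^2+\varepsilon_{k-1}\big)\le\Delta_k, \tag{2a}$$

$$\|g_k\|\le b\big(\|x_k-x_{k-1}\|+\|x_k-z_k\|\big)\quad\text{for some } g_k\in\partial f(z_{k-\mathtt i}), \tag{2b}$$

$$x_k-z_k\to0\quad\text{and}\quad\varepsilon_k\to0. \tag{2c}$$

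The index $\mathtt i$ equals $0$ for an implicit step and $1$ for an explicit one, and it may depend on $k$. To obtain a rate, one also asks for $C_1,C_2>0$ such that, for all large $k$,

$$f(x_{k-\mathtt i})-f(z_{k-\mathtt i})\le C_1\Delta_k, \tag{3a}$$

$$\|x_k-z_k\|^2\le C_2\Delta_k. \tag{3b}$$

The main theorem of [1], Theorem 4.3, assumes (2), (3), an error bound, and separation of the isocost surfaces. It concludes that the values converge Q-linearly and the iterates R-linearly. Its principal application, [1, Theorem 5.7], concerns bundle and other model-based methods. We prove both results without using any lemma of [1]. Two observations make the proofs short.

The first is that the critical point nearest to the auxiliary point can be compared directly with the iterate $x_k$. This traps $f(x_k)$ between two quantities with the same limit, and the upper one already contains the rate. In [1], one first proves that $\{f(z_k)\}$ converges to a critical value. One then transfers this limit to $\{f(x_k)\}$, using subgradients at the iterates, and finally derives and combines two estimates with remainder terms. Here the single display (7) replaces these stages.

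The second is that a model-based step can be analyzed without subgradients of the model. In [1], such a subgradient is transported to an $\varepsilon$-subgradient of a convexified objective, and then perturbed into an exact subgradient by Robinson's form of the Brøndsted–Rockafellar theorem [10]. We use only that the new iterate minimizes its subproblem. This gives inequality (10), and testing (10) at two points verifies everything that is needed.

The ingredients have a history. Projecting onto the critical set and freezing the value by isocost separation is the method of Luo and Tseng [9], which [1] also follows. Pattern (2) extends that of [2]. The passage from an error bound to a quadratic estimate on values appears in [1], [5, Proposition 3.8] and [7, Theorem 3.1]. For convex functions, it is known that a serious step gains a fixed fraction of the exact proximal decrease; see [12, Chapter 7] and [4, Lemma 5.1]. Inequality (10) is that fact for one-sided quadratic models. The exact proximal point serves as a nearby, almost critical point in [3] and, for weakly convex bundle methods, in [6, 8]. A point produced by Ekeland's principle plays this role in [5]. Our contribution is to arrange these ideas so that the intermediate constructions become unnecessary.

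The closest later work that we know is by Xu, Li and Pong [13]. They extend [1, Theorem 5.7] to level-bounded Kurdyka–Łojasiewicz functions, as part of a broader theory. Their route retains approximate subdifferentials and Robinson's theorem. It reaches the error bound setting through the Kurdyka–Łojasiewicz inequality and its uniformization. We use none of these tools, and we assume no boundedness of the iterates or of the level sets.

Our numbering of results in [1] refers to the preprint of December 15, 2021. Two details of its statements cannot be proved, because they are false.

- Theorem 4.3 gives a particular value for the constant in front of the R-linear estimate. We recover this value whenever $aC_2\ne1$ or the steps are eventually explicit. In the remaining case it can fail, although the rate is unaffected.
- Theorem 5.7 lists only a lower bound on the stepsizes. An upper bound is also needed. It is invoked in the proof of [1, Lemma 5.6], and it is among the hypotheses of the theorem as reported in [13, §3.1].

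In §2 we recall the basic facts and fix the assumptions. The main theorem is proved in §3, and the theorem on model-based methods in §4. The two counterexamples are in §5, on which no proof depends.

Throughout, the norm is Euclidean, $S:=\{x: 0\in\partial f(x)\}$ is the critical set, and $d(x,S)$ is the distance to it, equal to $+\infty$ if $S$ is empty. The following condition comes from [9].

**Definition 1.1** (Separated isocost surfaces). *A closed function $f$ has properly separated isocost surfaces if, for some $\delta>0$, any $p,p'\in S$ with $\|p-p'\|<\delta$ satisfy $f(p)=f(p')$.*

## 2 Weak convexity and the error bound

A function $f$ is $\rho$-weakly convex, with $\rho>0$, if $f+\frac\rho2\|\cdot\|^2$ is convex. For a proper closed function of this kind, the usual subdifferentials coincide, and $\partial f(y)=\partial(f+\frac\rho2\|\cdot\|^2)(y)-\rho y$; see [11, Exercise 8.8 and Proposition 8.12]. By the subgradient inequality of convex analysis, $g\in\partial f(y)$ if and only if

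$$f(y)\le f(u)+\langle g,y-u\rangle+\frac\rho2\|u-y\|^2\quad\text{for all }u\in\mathbb R^n. \tag{4}$$

Taking $g=0$ shows that $S$ is the intersection over $u$ of the closed sets $\{p: f(p)-\frac\rho2\|u-p\|^2\le f(u)\}$. Hence $S$ is closed.

**Definition 2.1** (Subdifferential error bound). *The error bound holds if for each level $v\ge\inf f$ there are $\epsilon,\ell>0$ such that*

$$d(y,S)\le\ell\|g\|\quad\text{whenever } f(y)\le v,\ g\in\partial f(y),\ \|g\|\le\epsilon.$$

Our hypotheses on the objective are those of [1].

**Assumption A.** *The function $f$ is proper, closed, $\rho$-weakly convex and bounded below, and it satisfies Definitions 1.1 and 2.1.*

In every result below, $\{f(x_k)\}$ is non-increasing. We write

$$f^*:=\lim_k f(x_k),\qquad v_k:=f(x_k)-f^*\ge0,$$

so that $\Delta_k=v_{k-1}-v_k\to0$. We fix any level $v>f^*$, and let $\epsilon,\ell$ be constants of the error bound at that level.

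## 3 Linear rates in the algorithmic pattern

We first isolate what the argument uses.

**Proposition 3.1** (Basic convergence result). *Let Assumption A hold, and let $a,B>0$ and $C\ge0$. Suppose that $\{x_k\}\subseteq\operatorname{dom}f$ satisfies*

$$a\|x_k-x_{k-1}\|^2\le\Delta_k\quad\text{for all }k\ge1. \tag{5}$$

*Suppose also that there are points $y_k$ with $y_k-x_k\to0$, and subgradients $g_k\in\partial f(y_k)$, such that for all large $k$,*

$$\|g_k\|^2\le B\Delta_k\quad\text{and}\quad f(x_k)\le f(y_k)+C\Delta_k. \tag{6}$$

*Put $K:=C+(\ell+\rho\ell^2/2)B$ and $\theta:=K/(1+K)$. Then $\{x_k\}$ converges to some $x^*\in S$ with $f(x^*)=f^*$, and for all large $k$,*

$$v_k\le\theta v_{k-1}\quad\text{and}\quad\|x_k-x^*\|\le\frac{\sqrt{v_k}}{\sqrt a\,(1-\sqrt\theta)}.$$

*Proof.* Since $\Delta_k\to0$, both $x_k-x_{k-1}$ and $g_k$ tend to $0$. Inequality (4) at $y_k$, with $u=x_k$, gives $f(y_k)\le f(x_k)+o(1)$. So the error bound applies to $y_k$ for all large $k$, and provides $p_k\in S$ with $\|y_k-p_k\|\le\ell\|g_k\|$. Then $p_k-x_k\to0$, and hence $p_k-p_{k-1}\to0$. By isocost separation, $f(p_k)$ is eventually equal to a constant $\bar f$.

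Now apply (4) at $p_k$ with $g=0$ and $u=x_k$, and at $y_k$ with $g=g_k$ and $u=p_k$. Together with (6), this gives for all large $k$

$$\bar f-\frac\rho2\|x_k-p_k\|^2\ \le\ f(x_k)\ \le\ f(y_k)+C\Delta_k\ \le\ \bar f+\Big(\ell+\frac{\rho\ell^2}2\Big)\|g_k\|^2+C\Delta_k\ \le\ \bar f+K\Delta_k. \tag{7}$$

Both ends tend to $\bar f$, so $\bar f=f^*$. Thus (7) says that $v_k\le K(v_{k-1}-v_k)$, that is, $v_k\le\theta v_{k-1}$.

For large $k$ and $j\ge k$, condition (5) yields

$$\|x_{j+1}-x_j\|\le\sqrt{v_j/a}\le\sqrt{v_k/a}\;\sqrt\theta^{\,j-k}.$$

Summing over $j$ proves that $\{x_k\}$ converges, with the stated estimate. Its limit $x^*$ is also the limit of $\{p_k\}$. Therefore $x^*\in S$ because $S$ is closed, and $f(x^*)=\bar f=f^*$ by isocost separation. □

The main theorem of [1] is a special case.

**Theorem 3.2** (Linear convergence of descent sequences; cf. [1, Theorem 4.3]). *Let Assumption A hold, and let $\{x_k\}\subseteq\operatorname{dom}f$ and $\{z_k\}$ satisfy (2) and (3). Put*

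$$M:=C_1+\ell b^2(2+\rho\ell)(1/a+C_2),\qquad q:=\frac M{1+M}.$$

*Then the following hold.*

(i) *For all large $k$, $v_k\le qv_{k-1}$.*

(ii) *The values $f(x_k)$ decrease Q-linearly to $f^*$, which is a critical value.*

(iii) *The iterates converge to some $x^*\in S$ with $f(x^*)=f^*$. There is $c>0$ such that $\|x_k-x^*\|\le c\sqrt q^{\,k}$ for all large $k$.*

(iv) *If $aC_2\ne1$, or if $\mathtt i=1$ for all large $k$, then the estimate in (iii) holds with $c$ replaced by*

$$c_0:=\frac{\sqrt{v_0}}{\sqrt a\,(1-\sqrt q)}.$$

*Proof.* Take $y_k:=z_{k-\mathtt i}$. Condition (2a) implies (5). Hence $x_k-x_{k-1}\to0$, and $y_k-x_k\to0$ by (2c). For large $k$, conditions (2) and (3) give

$$\|g_k\|\le b\big(a^{-1/2}+C_2^{1/2}\big)\sqrt{\Delta_k},\qquad f(x_k)=f(x_{k-\mathtt i})-\mathtt i\,\Delta_k\le f(y_k)+(C_1-\mathtt i)\Delta_k.$$

So (6) holds with $C=C_1$ and

$$B=b^2\big(a^{-1/2}+C_2^{1/2}\big)^2\le2b^2(1/a+C_2).$$

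Thus $K\le M$ and $\theta\le q$, and Proposition 3.1 yields (i)–(iii).

If $aC_2\neq1$, the last displayed inequality is strict. If $\mathtt i=1$ for all large $k$, we may take $C=\max\{C_1-1,0\}<C_1$. In both cases $\theta<q$, so $\|x_k-x^*\|=o(\sqrt q^{\,k})$ and every positive $c$ will do. This proves (iv) when $v_0>0$. When $v_0=0$, the sequence is constant by (5). □

Since (3b) remains true when $C_2$ is increased, the case excluded in (iv) can always be avoided at the price of an arbitrarily small increase in $q$.

## 4 Bundle methods and other model-based schemes

### 4.1 Assumptions on the models and the steps

Let $x_0\in\operatorname{dom}f$, $\tau\ge0$ and $m\in(0,1)$. Iteration $k\ge1$ uses a stepsize $t_k>0$ and a model $\varphi_k:\mathbb R^n\to\mathbb R$ of $f-f(x_{k-1})$, which satisfies the one-sided estimate

$$\varphi_k(u)\le f(u)-f(x_{k-1})+\frac\tau2\|u-x_{k-1}\|^2\quad\text{for all }u\in\mathbb R^n. \tag{8}$$

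The new iterate is a proximal point of the model that passes a descent test:

$$x_k\in\arg\min_u\Big\{\varphi_k(u)+\frac1{2t_k}\|u-x_{k-1}\|^2\Big\}, \tag{9a}$$

$$f(x_k)-f(x_{k-1})\le m\,\varphi_k(x_k). \tag{9b}$$

The models in [1] are convex and satisfy (8) with $\tau\le\rho$. For convex models, (9a) is equivalent to $(x_{k-1}-x_k)/t_k\in\partial\varphi_k(x_k)$, so (9) is the scheme [1, (14)]. We need neither convexity nor $\tau\le\rho$. In a bundle method, the $x_k$ are the serious steps, and the rates below count these steps only.

### 4.2 Convergence by comparison with the proximal point

**Theorem 4.1** (Linear convergence of model-based methods; cf. [1, Theorem 5.7]). *Let Assumption A hold, and let $\{x_k\}$ satisfy (8) and (9), with $0<t_{\min}\le t_k\le t_{\max}<\infty$. Put*

$$\mu:=\tau+\frac1{t_{\min}},\qquad K:=\frac{2+4\mu\ell(2+\rho\ell)}m,\qquad\theta:=\frac K{1+K}.$$

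*Then the following hold.*

(i) *The values $f(x_k)$ decrease to a critical value $f^*$, and $v_k\le\theta v_{k-1}$ for all large $k$.*

(ii) *The iterates converge to some $x^*\in S$ with $f(x^*)=f^*$, and $\|x_k-x^*\|=O(\sqrt\theta^{\,k})$.*

*Proof.* Use (9b), then (9a), then (8). For every $u\in\mathbb R^n$, we obtain

$$f(x_{k-1})+\frac1{2t_k}\|x_k-x_{k-1}\|^2\le f(u)+\frac\mu2\|u-x_{k-1}\|^2+\frac{\Delta_k}m. \tag{10}$$

The choice $u=x_{k-1}$ gives (5) with $a=m/(2t_{\max})$. In particular, $\Delta_k\to0$ and $x_k-x_{k-1}\to0$.

Next let $y_k$ minimize $f+\mu\|\cdot-x_{k-1}\|^2$. Such a point exists because $f$ is proper, closed and bounded below. By Fermat's rule, $g_k:=2\mu(x_{k-1}-y_k)\in\partial f(y_k)$. Put $r_k:=\|y_k-x_{k-1}\|$. The minimality of $y_k$, and (10) with $u=y_k$, give

$$\mu r_k^2\ \le\ f(x_{k-1})-f(y_k)\ \le\ \frac\mu2r_k^2+\frac{\Delta_k}m.$$

Hence $\mu r_k^2\le2\Delta_k/m$, and in turn $f(x_{k-1})-f(y_k)\le2\Delta_k/m$. It follows that $y_k-x_k\to0$. Since $\|g_k\|^2=4\mu^2r_k^2$ and $f(x_k)\le f(x_{k-1})$, it also follows that (6) holds with $B=8\mu/m$ and $C=2/m$. Proposition 3.1 now gives both assertions. □

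## 5 Two examples on the form of the statements

The first example shows that the restriction in Theorem 3.2(iv) cannot be removed. It also shows that the factor $q$ can be attained.

**Example 5.1** (The constant $c_0$ in the borderline case). Let $d_j:=2^{-j}$, and define on $\mathbb R^2$

$$f(s,w):=\max\Big\{2w^2,\ \sup_{j\ge0}h_j(s,w)\Big\},\qquad h_j(s,w):=3d_jw-w^2-(s-3d_j)^2.$$

We have $h_j\le3|w|$, and each piece becomes convex after adding $s^2+w^2$. So $f$ is finite, nonnegative and $2$-weakly convex. For $w\le0$, it equals $2w^2$.

For $w>0$, the inequality $h_j\ge2w^2$ forces $d_j\ge w$. Near such a point, $f$ is therefore a maximum of finitely many smooth pieces. The $w$-derivative of an active piece is $4w$ or $3d_j-2w$, and both are at least $w$. Thus every $g\in\partial f(s,w)$ satisfies $\|g\|\ge|w|$, whatever the sign of $w$. Consequently $S=\{w=0\}$, $f$ vanishes on $S$, and Assumption A holds with $\rho=2$ and $\ell=1$.

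Set $x_k:=d_k(0,5)$ for $k\ge1$, and $z_k:=d_k(3,1)$ for $k\ge2$. Start with $x_0:=x_1$ and $z_0=z_1=g_1:=0$. The ratio $r:=d_j/d_k$ is a power of $2$, so

$$h_j(x_k)=(15r-25-9r^2)d_k^2<0,\qquad h_j(z_k)=\big(3r-1-9(r-1)^2\big)d_k^2\le2d_k^2,$$

with equality in the second relation for $j=k$. For $k\ge2$, it follows that $g_k:=\nabla h_k(z_k)=(0,d_k)\in\partial f(z_k)$ and

$$f(x_k)=50d_k^2,\quad f(z_k)=2d_k^2,\quad\Delta_k=150d_k^2,\quad\|x_k-x_{k-1}\|=\|x_k-z_k\|=5d_k.$$

Hence (2) and (3) hold with $\mathtt i=0$, $\varepsilon_k=0$, $a=6$, $b=1/10$, $C_1=8/25$ and $C_2=1/6$. These values give $M=1/3$ and $q=1/4$, and indeed $v_k=qv_{k-1}$ for $k\ge2$. However, $v_0=25/2$ gives $c_0=5/\sqrt3$, whereas $\|x_k-x^*\|=5\sqrt q^{\,k}$ for all $k\ge1$.

The second example shows that both conclusions of Theorem 4.1 can fail without $t_{\max}$, even for affine models with $\tau\le\rho$.

**Example 5.2** (Unbounded stepsizes). On $\mathbb R$, let

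$$f(s):=\max_{j\in\mathbb Z}\Big\{\frac1{2+|j|}-(s-j)^2\Big\}.$$

This function is bounded below by $-1/4$. It is $2$-weakly convex, and hence $\rho$-weakly convex with $\rho=4$. The $j$th parabola is active on an interval whose endpoints lie within $1/12$ of $j\pm1/2$. So $S$ consists of the integers and these endpoints, and its points are at least $5/12$ apart. Inside the $j$th interval, $|f'(s)|=2|s-j|\ge2d(s,S)$. Thus Assumption A holds.

Take $x_k:=k$, so that $f(x_k)=1/(k+2)$, and set

$$t_k:=\frac1{\Delta_k}=(k+1)(k+2),\qquad\varphi_k(u):=-\frac{u-x_{k-1}}{t_k}-\frac1{4t_k^2}.$$

Completing the square gives $\varphi_k(u)\le(u-x_{k-1})^2$. Also $f(u)-f(x_{k-1})\ge-(u-x_{k-1})^2$, so (8) holds with $\tau=4$. The minimizer in (9a) is $x_{k-1}+1=x_k$. Since $\varphi_k(x_k)\ge-2/t_k=-2\Delta_k$, the test (9b) holds with $m=1/2$. Yet $v_k/v_{k-1}\to1$, and the iterates diverge.
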